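# A short convergence proof for the gradient projection method on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** Ferreira, Gao, Németh and Rigó analysed the intrinsic gradient projection method for a function whose gradient is Lipschitz continuous on a closed spherically convex set. Under an explicit restriction on the constant step-size, they proved that all cluster points are stationary. We give a short, self-contained proof of this theorem and of the accompanying complexity bound, with the same hypotheses and constants. Each iterate maximizes a linear function on the feasible set, and the optimality condition of this linear problem replaces the trigonometry of spherical triangles. For gradient steps shorter than $\pi/2$ on spheres of dimension at least two, the argument also determines the exact worst-case range of step-sizes.

**Keywords** Gradient projection method · Spherically convex set · Stationary point · Constant step-size

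**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

We consider the minimization of a differentiable function over a closed spherically convex set. Problems of this type appear in testing copositivity with respect to a cone and in existence theorems for cone-complementarity problems, see [1]. In Euclidean spaces the gradient projection method goes back to Goldstein [2] and to Levitin and Polyak [3]. Bergmann and Herzog [4] applied an intrinsic version of it to a problem on the sphere. Ferreira, Gao, Németh and Rigó [1] analysed the intrinsic method with a constant step-size and a Lipschitz continuous gradient. Their main result [1, Theorem 9] is the stationarity of cluster points, and [1, Theorem 10] adds a complexity bound. Their proof rests on a projection inequality, obtained by applying the spherical law of cosines at two vertices of a triangle and estimating the resulting trigonometric quotients.

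Several related methods have been analysed. Balashov et al. [5] studied non-intrinsic gradient projection on nonconvex sets. Ferreira et al. [6] proved stationarity on Hadamard manifolds for step-sizes below $2/L$, where $L$ is the Lipschitz constant of the gradient. They also work at two vertices of a triangle, with a comparison inequality that needs nonpositive curvature. Bergmann et al. [7] studied an intrinsic proximal gradient method in bounded curvature. Their nonsmooth term is locally Lipschitz, which excludes the indicator function of a constraint, and their constant step-size is below $1/L$. Xu and Wu [8] considered a different iteration, which projects in the tangent space. For the theorem on the sphere at full strength, the only earlier proof known to us is that of [1].

In this paper we prove that theorem without considering triangles. The exponential gradient step from $p$ is a positive multiple of a Euclidean step $y=p-\tau\operatorname{grad}f(p)$, so the next iterate $p^+$ maximizes $\langle y,\cdot\rangle$ on the feasible set. One differentiation gives
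$$\langle y,q\rangle\le\langle y,p^+\rangle\langle p^+,q\rangle\quad\text{for every feasible }q.$$
Taking for $q$ another maximizer shows that $p^+$ is unique. Taking $q=p$ gives the decrease of $f$. Fixing $q$ and passing to the limit gives stationarity.

The ingredients are known. The displayed inequality is the easy half of the characterization of spherical projections by Ferreira, Iusem and Németh [9], see also [1, Proposition 6]. The correspondence between exponential steps and normalized Euclidean steps is standard, see for example [10, Lemma B.8]. Iterations that maximize a linear function on a subset of the sphere occur in the power methods of Journée et al. [11] and of Yi and Neykov [12]. The scheme of sufficient decrease followed by a limit is classical and is also followed in [1]. Our contribution is to combine these facts so that the geometric lemmas of [1] become unnecessary. Beyond the elementary formulas for geodesics and parallel transport on the sphere, we prove everything we use.

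Section 2 contains the complete proof. Sections 2.1 and 2.2 each give one elementary lemma, and Sect. 2.3 states the algorithm and proves the convergence results. Section 3, which is not needed for that proof, finds the largest admissible step-size. Section 4 concludes.

### 1.1 Notations

Throughout, $\mathbb V^{n+1}$ is a Euclidean vector space of dimension $n+1$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We fix an orthonormal basis $e^1,\dots,e^{n+1}$ and write $x_i:=\langle x,e^i\rangle$. The *unit sphere* is $\mathbb S^n$, its *tangent hyperplane* at $p$ is $T_p\mathbb S^n:=\{v:\langle p,v\rangle=0\}$, and its *intrinsic distance* is $d(p,q):=\arccos\langle p,q\rangle$. A subset of $\mathbb S^n$ is *spherically convex* if it contains every minimal geodesic segment whose endpoints it contains.

## 2 Gradient projection method on the sphere

Let $\mathcal C\subseteq\mathbb S^n$ be nonempty, closed and spherically convex. Let $f:\mathbb S^n\to\mathbb R$ be differentiable, with gradient $\operatorname{grad}f(p)\in T_p\mathbb S^n$. This section concerns the problem
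$$\min\{f(p):p\in\mathcal C\}.\tag{1}$$
Its optimal value $f^*$ is finite, because $\mathcal C$ is compact. As in [1, (37)], a point $\bar p\in\mathcal C$ is *stationary* for (1) if
$$\langle\operatorname{grad}f(\bar p),q\rangle\ge0,\qquad\forall q\in\mathcal C.\tag{2}$$

### 2.1 Basic results

The *exponential mapping* is given by $\exp_p0=p$ and
$$\exp_pv=\cos(\|v\|)\,p+\sin(\|v\|)\frac{v}{\|v\|},\qquad v\in T_p\mathbb S^n\setminus\{0\}.\tag{3}$$
For $q\ne\pm p$, the minimal geodesic segment from $p$ to $q$ is
$$\omega(t)=\cos(t)\,p+\sin(t)\,u,\quad 0\le t\le d(p,q),\qquad u:=\frac{q-\langle p,q\rangle p}{\|q-\langle p,q\rangle p\|}.\tag{4}$$
For $q\neq-p$, the *parallel transport* $P_{pq}:T_p\mathbb S^n\to T_q\mathbb S^n$ is the linear isometry
$$P_{pq}v=v-\frac{\langle q,v\rangle}{1+\langle p,q\rangle}(p+q).$$
It satisfies $P_{p\,\omega(t)}u=\omega'(t)$. We work under the hypothesis of [1]:

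**(H1)** There is $L\ge0$ such that $\|P_{pq}\operatorname{grad}f(p)-\operatorname{grad}f(q)\|\le L\,d(p,q)$ for all $p,q\in\mathcal C$ with $q\ne-p$.

Since $P_{pq}v\to v$ as $q\to p$, (H1) makes the restriction of $\operatorname{grad}f$ to $\mathcal C$ continuous. It also gives the usual descent lemma, see [13, Chapter 10].

**Lemma 1** *Assume (H1). Let $p,q\in\mathcal C$ with $q\ne\pm p$, and let $u$ be as in (4). Then*
$$f(q)\le f(p)+d(p,q)\langle\operatorname{grad}f(p),u\rangle+\frac L2d^2(p,q).$$

**Proof** The segment $\omega$ lies in $\mathcal C$ and has unit speed. Hence
$$(f\circ\omega)'(t)-\langle\operatorname{grad}f(p),u\rangle=\big\langle\operatorname{grad}f(\omega(t))-P_{p\,\omega(t)}\operatorname{grad}f(p),\,\omega'(t)\big\rangle\le Lt.$$
Integrate over $[0,d(p,q)]$. □

### 2.2 Projection onto a closed spherically convex set

The *projection* $\mathcal P_{\mathcal C}(x)$ of $x\in\mathbb S^n$ is the set of points of $\mathcal C$ nearest to $x$. Since $\arccos$ is decreasing, these are the maximizers of $\langle x,\cdot\rangle$ on $\mathcal C$. They exist by compactness, and they do not change when the linear function is multiplied by a positive number. We need only their first-order optimality condition.

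**Lemma 2** *Let $y\in\mathbb V^{n+1}$ and let $z$ maximize $\langle y,\cdot\rangle$ on $\mathcal C$. Then $\langle y,q\rangle\le\langle y,z\rangle\langle z,q\rangle$ for all $q\in\mathcal C$.*

**Proof** For $q=\pm z$ equality holds. Otherwise the geodesic segment from $z$ to $q$ lies in $\mathcal C$, so the derivative of $\langle y,\cdot\rangle$ along it is nonpositive at $z$. By (4), this means that $\langle y,\,q-\langle z,q\rangle z\rangle\le0$. □

### 2.3 Convergence analysis

Fix $\zeta>0$ such that
$$\|\operatorname{grad}f(p)\|\le\zeta,\qquad\forall p\in\mathcal C.\tag{5}$$
The following method is [1, Algorithm 1], with $2\theta/L:=+\infty$ when $L=0$.

---

**Algorithm 1: Gradient projection with a constant step-size**

*Step 0.* Choose $p_0\in\mathcal C$, $\theta\in(0,1)$ and $\alpha$ with
$$0<\alpha<\min\Big\{\frac{2\theta}{L},\frac{\arccos\theta}{\zeta}\Big\}.\tag{6}$$

*Step 1.* For $k=0,1,\dots$ compute
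$$p_{k+1}:=\mathcal P_{\mathcal C}\big(\exp_{p_k}(-\alpha\operatorname{grad}f(p_k))\big).\tag{7}$$

---

In [1] the method stops when $\operatorname{grad}f(p_k)=0$. Such a point is stationary and is left fixed by (7), so we omit this test.

For $p\in\mathcal C$, the step length $s:=\alpha\|\operatorname{grad}f(p)\|$ satisfies $s<\arccos\theta<\pi/2$. Define
$$\tau(p):=\alpha\,\frac{\tan s}{s},\qquad y(p):=p-\tau(p)\operatorname{grad}f(p),$$
where $(\tan s)/s:=1$ for $s=0$. Both mappings are continuous on $\mathcal C$. Formula (3) and the inequalities $s\le\tan s\le s/\cos s$ give
$$\exp_p(-\alpha\operatorname{grad}f(p))=\cos(s)\,y(p),\qquad\langle y(p),p\rangle=1,\qquad\alpha\le\tau(p)\le\frac\alpha\theta.\tag{8}$$

**Proposition 1** *Algorithm 1 is well defined. For every $k$ we have $\langle y(p_k),p_{k+1}\rangle\ge1$ and*
$$\langle y(p_k),q\rangle\le\langle y(p_k),p_{k+1}\rangle\,\langle p_{k+1},q\rangle,\qquad\forall q\in\mathcal C.\tag{9}$$

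**Proof** Let $p_k\in\mathcal C$. By (8), the projection in (7) consists of the maximizers of $\langle y(p_k),\cdot\rangle$ on $\mathcal C$. Let $p_{k+1}$ be one of them. The maximum is at least $\langle y(p_k),p_k\rangle=1$, and Lemma 2 gives (9). If $q$ is also a maximizer, then (9) yields $\langle p_{k+1},q\rangle\ge1$, so $q=p_{k+1}$. □

The choice $q=p_k$ in (9) gives the decrease of $f$. Set $\eta:=(2\theta-\alpha L)/(2\alpha)$, which is positive by (6).

**Lemma 3** *Under (H1), (5) and (6), we have $f(p_k)-f(p_{k+1})\ge\eta\,d^2(p_k,p_{k+1})$ for every $k$. Consequently,*
$$\sum_{k=0}^\infty d^2(p_k,p_{k+1})\le\frac{f(p_0)-f^*}{\eta}.\tag{10}$$

**Proof** We may assume that $\delta:=d(p_k,p_{k+1})>0$. With $q=p_k$, inequality (9) reads $1\le\langle y(p_k),p_{k+1}\rangle\cos\delta$. The first factor is positive, so $\delta<\pi/2$. Writing $p_{k+1}=\cos(\delta)\,p_k+\sin(\delta)\,u$ as in (4), we get
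$$1\le\cos^2\delta-\tau(p_k)\langle\operatorname{grad}f(p_k),u\rangle\sin\delta\cos\delta,$$
that is, $-\tau(p_k)\langle\operatorname{grad}f(p_k),u\rangle\ge\tan\delta$. Lemma 1 and (8) now give
$$f(p_k)-f(p_{k+1})\ \ge\ \frac{\delta\tan\delta}{\tau(p_k)}-\frac L2\delta^2\ \ge\ \Big(\frac\theta\alpha-\frac L2\Big)\delta^2=\eta\,\delta^2.\tag{11}$$
Summing over $k$ proves (10). □

The main theorem, [1, Theorem 9], follows by passing to the limit in (9).

**Theorem 2** *Under (H1), (5) and (6), every cluster point $\bar p$ of the sequence generated by Algorithm 1 is stationary for problem (1).*

**Proof** Let $p_{k_j}\to\bar p$. Then $\bar p\in\mathcal C$, and (10) shows that $p_{k_j+1}\to\bar p$ as well. For each $q\in\mathcal C$, the limit of (9) along this subsequence is
$$\langle y(\bar p),q\rangle\le\langle y(\bar p),\bar p\rangle\langle\bar p,q\rangle=\langle\bar p,q\rangle.$$
Since $y(\bar p)=\bar p-\tau(\bar p)\operatorname{grad}f(\bar p)$ and $\tau(\bar p)>0$, this is (2). □

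We also recover the complexity bound [1, Theorem 10], with the same constant.

**Theorem 3** *Under (H1), (5) and (6), for every integer $N\ge0$,*
$$\min_{0\le k\le N}d(p_k,p_{k+1})\le\sqrt{\frac{f(p_0)-f^*}{\eta\,(N+1)}}.$$

**Proof** The smallest of the first $N+1$ terms in (10) is at most their average. □

**Remark 1** Up to a positive factor, the case $q=p_k$ of (9) is inequality (29) of [1]. There it is derived from the cited characterization of the projection and the law of cosines [1, Lemma 6]. It is then combined with a second law of cosines, rewritten through the inverse exponential mapping, and reduced to a gradient estimate by bounding two trigonometric quotients [1, Lemmas 7 and 8]. In terms of $y(p_k)$, this inequality already is the gradient estimate, so the first display in the proof of Lemma 3 replaces all three lemmas. In Theorem 2, the same change of variables removes the separate case of a vanishing gradient and the treatment of the exponential mapping after the limit.

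## 3 Admissible step-sizes

Apart from ensuring $\alpha\zeta<\pi/2$, condition (6) served only to bound $\tau$ from above. The exact bound on $\tau$ leads to the following result.

**Theorem 4** *Let $L,\zeta>0$, and replace (6) by $0<\alpha<\pi/(2\zeta)$. Under (5) the iteration (7) is well defined, and the following statements hold.*

(i) *If $L\tan(\alpha\zeta)\le2\zeta$, then for every problem (1) satisfying (H1) and (5), and every $p_0\in\mathcal C$, all cluster points of $(p_k)$ are stationary.*

(ii) *If $L\tan(\alpha\zeta)>2\zeta$ and $n\ge2$, then there are a problem (1) satisfying (H1) and (5), with $f$ smooth, and a point $p_0\in\mathcal C$ such that $(p_k)$ alternates between two nonstationary points.*

**Proof** The two identities in (8), the continuity and positivity of $\tau$, Proposition 1 and the first inequality in (11) require no restriction on $\alpha>0$ other than $\alpha\zeta<\pi/2$. Since $(\tan s)/s$ increases on $[0,\pi/2)$, we have $\tau(p)\le\bar\tau:=\tan(\alpha\zeta)/\zeta$, with equality when $\|\operatorname{grad}f(p)\|=\zeta$.

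In case (i) we have $\bar\tau\le2/L$. With $\delta_k:=d(p_k,p_{k+1})<\pi/2$, the first inequality in (11) gives
$$f(p_k)-f(p_{k+1})\ge\frac L2\delta_k(\tan\delta_k-\delta_k)\ge\frac L6\delta_k^4.$$
Hence $\delta_k\to0$. This is the only consequence of (10) used in the proof of Theorem 2, so that proof applies.

In case (ii) we have $\bar\tau L>2$, so we can choose $r\in(0,\pi/4)$ with $Lr\le\zeta$ and $\tan(2r)\le\bar\tau Lr$. Put
$$\gamma(t):=\cos(t)\,e^1+\sin(t)\,e^2,\qquad\mathcal C:=\gamma([-r,r]),\qquad b:=\sqrt{\zeta^2-L^2r^2}.$$
The arc $\mathcal C$ is closed, spherically convex and contained in the cap $\{x\in\mathbb S^n:x_1>1/2\}$. Using a cut-off function, take a smooth $f$ on $\mathbb S^n$ which on this cap equals
$$f(x)=\frac L2\arctan^2\Big(\frac{x_2}{x_1}\Big)+b\,x_3.$$
Then $\operatorname{grad}f(\gamma(t))=Lt\,\gamma'(t)+b\,e^3$ for $|t|\le r$. The fields $\gamma'$ and $e^3$ are orthonormal and parallel along $\gamma$. Thus (H1) and (5) hold, and $\tau(\gamma(\pm r))=\bar\tau$.

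Let $p_0:=\gamma(r)$. For $0\le t\le2r$,
$$\langle y(p_0),\gamma(r-t)\rangle=\cos t+\bar\tau Lr\sin t.$$
The derivative of this function is $(\bar\tau Lr-\tan t)\cos t$, which is positive for $0\le t<2r$. Therefore $p_1=\gamma(-r)$, and the symmetry $x_2\mapsto-x_2$ gives $p_2=p_0$. Neither point is stationary, because
$$\langle\operatorname{grad}f(\gamma(\pm r)),\gamma(\mp r)\rangle=-Lr\sin(2r)<0.\qquad\square$$

**Remark 2** The threshold $\zeta^{-1}\arctan(2\zeta/L)$ is smaller than both $2/L$ and $\pi/(2\zeta)$. Hence the rule $\alpha<2/L$, which suffices on Hadamard manifolds [6], does not suffice on $\mathbb S^n$ for $n\ge2$, even when every gradient step is shorter than $\pi/2$.

## 4 Conclusions

We reproved the stationarity theorem and the complexity bound of [1] for the constant step-size method, with the original hypotheses and constants. Once the exponential step is written as a multiple of a Euclidean step, the single inequality (9) gives uniqueness of the iterates, the estimate needed for descent, and stationarity in the limit. For $L>0$, $n\ge2$ and $0<\alpha\zeta<\pi/2$, the same argument and an example show that stationarity is guaranteed for all problems satisfying (H1) and (5) exactly when $L\tan(\alpha\zeta)\le2\zeta$.
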